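# Limits of Low Rank, Sparse and Multi-resolution Models for a Non-stationary Spatial Covariance Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kriging from $n$ irregularly spaced observations is often made affordable by replacing the covariance matrix with a low rank matrix, a sparse matrix, their sum, or a superposition of resolutions. Low rank alone is known to have serious limitations. We determine what the other choices can achieve for non-stationary fields of Matérn type smoothness in any dimension, leaving the basis functions and the sparsity patterns completely free. For rank $r$ plus $m$ nonzero entries per row there is a threshold at $rm\approx n$. Below it we find the exact order of the smallest Kullback–Leibler divergence, uniformly in the nugget. We also find the exact order of the smallest kriging error, which shows that the sum predicts no better than the better of its two parts. Without a nugget, and at any fixed relative accuracy, $J$ resolutions need an overlap of order $n^{1/J}$. When the number of resolutions is free, the least number of nonzero coefficients has order $n\log n$ for independent random effects, $n\log\log n$ if their covariance matrix is sparse, and $n\log^* n$ if it has a sparse factor. Deeper hierarchies follow the inverse Ackermann scale.

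**Keywords.** Fixed rank kriging; Full-scale approximation; Kullback–Leibler divergence; Matrix rigidity; Multi-resolution knots.

## 1 Introduction

The best linear unbiased predictor (BLUP) of a spatial process and its Gaussian likelihood both involve the inverse of an $n\times n$ covariance matrix. Direct computation takes $O(n^3)$ operations, so large data sets are analysed with a structured working covariance. The choice of structure limits the accuracy of the analysis before any parameter has been estimated.

Two structures have long been in use. Tapering makes the matrix sparse (Furrer et al. (2006), Kaufman et al. (2008)). Fixed rank kriging writes it as a nugget plus $R\Omega R'$, where $R$ holds a few basis functions and $\Omega$ is the covariance matrix of their random coefficients (Cressie and Johannesson (2008)). Stein (2014) showed that a low rank matrix plus a multiple of the identity can be very far from the truth in Kullback–Leibler (KL) divergence.

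There are two common remedies. The first adds a sparse matrix to the low rank matrix, so that one part describes short range dependence and the other long range dependence (Snelson and Ghahramani (2007), Sang and Huang (2012)). The second uses knots at several resolutions (Nychka et al. (2015), Katzfuss (2017), Katzfuss and Gong (2020)). Nandy, Lim and Maiti (RM 710), whose report is our starting point, discuss both remedies in the light of Stein's result. They superimpose resolutions and seek a sparse factor $\Phi$ in the model $R\Phi\Phi'R'$. Their theory takes the true process to have low rank. It therefore leaves open whether either remedy removes Stein's limitation, how many resolutions are needed, and what is gained by factoring $\Omega$.

The available lower bounds concern low rank alone (Stein (2014), Burt et al. (2020)). They come from the eigenvalues that a low rank matrix must discard. That argument stops working when a sparse matrix, which may have full rank, is added. For the richer models there are upper bounds for particular constructions. Schäfer, Sullivan and Owhadi (2021) obtain a Cholesky factor with $O(n\log n\log^d(n/\varepsilon))$ nonzero entries and error $\varepsilon$ for elliptic Green's functions. Harbrecht et al. (2021) compress non-stationary covariances in wavelet coordinates. Xiang et al. (2026) give support radii that suffice for rate optimal prediction. To our knowledge, no matching bounds were available for low rank plus sparse covariance models, or for sparse hierarchies with arbitrary patterns.

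We provide such bounds. Order the modes of the field from smooth to rough. A matrix of rank $r$ can represent the first $r$ modes, and a matrix with $m$ entries per row can represent those after the first $n/m$. We prove that no choice of the two matrices represents the modes in between, and we compute the resulting loss. Applying this at every scale gives the exact order of the cost of multi-resolution models.

Several of our tools come from elsewhere. The impossibility of writing a matrix as low rank plus sparse is Valiant's (1977) notion of rigidity, and Pudlák and Vavřín (1991) computed the rigidity of the triangular matrix of ones. The passage from such properties to inverse Ackermann lower bounds is due to Dolev et al. (1983), Pudlák (1994) and Raz and Shpilka (2003); our Lemma 5 is a version of their argument. The matching device of skipping levels goes back to Chandra et al. (1985) and Alon and Schieber (1987). Lemma 4 is a wavelet estimate of a standard kind (Beylkin et al. (1991), Meyer (1992)), and the rescaling in Lemma 2 is in the spirit of Barak et al. (2011). The main new ingredient is a sharp form of rigidity that holds for every statistically accurate approximation of a spatial covariance matrix.

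Section 2 defines the models and the measures of accuracy. Section 3 states the theorems, and Section 4 gives the constructions that attain the bounds. Section 5 contains an example and Section 6 a discussion. Assumptions and proofs are in the appendices.

## 2 Low rank, sparse and multi-resolution covariance models

We observe
$$X(s_i)=Z(s_i)'\beta+\pi(s_i)+\epsilon(s_i),\qquad s_1,\dots,s_n\in\mathscr S=[0,1]^d .$$
Here $\pi$ is a centered Gaussian field and $\epsilon$ is independent Gaussian white noise. The noise variance $\sigma^2\ge0$ may depend on $n$. Let $\Sigma$ be the covariance matrix of $\pi$ at the sites and let $\Xi=\Sigma+\sigma^2I$. Until Section 3.1 we take $Z\beta=0$.

Appendix A lists three assumptions. They say that the sites are not too clustered, that $\pi$ has the smoothness of a Matérn field of index $\nu>0$, and that its covariance function has $q>2\nu+2d$ derivatives off the diagonal. Stationarity is not assumed. Put
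$$\mu=\nu+d/2,\qquad \gamma=1+2\nu/d,\qquad g=q-2\nu-d>d,\qquad \Lambda_t=n\,t^{-\gamma}.$$
By Lemma 1, $\Lambda_t$ is the order of the $t$-th largest eigenvalue $\lambda_t(\Sigma)$ for $t$ up to a fixed fraction of $n$. We write $\Sigma_{\le r}$ for the part of $\Sigma$ on its leading $r$ eigenvectors and $\Sigma_{>r}=\Sigma-\Sigma_{\le r}$.

The letters $c,C$ denote positive constants. They, and the constants implied by $\asymp$, depend only on the constants in Appendix A and on the parameters $\kappa,J,k$ of Theorems 3 and 4. We assume that $n$ exceeds such a constant. The operator norm is $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and $\mathrm{nnz}$ counts nonzero entries.

For an integer $r\ge1$ and a real $m\ge1$ define
$$\mathscr C(r,m)=\{L+S:\ L,S\text{ symmetric},\ \operatorname{rank}L\le r,\ \mathrm{nnz}(S)\le mn\},\qquad N=n/m .$$
This class contains fixed rank kriging, tapering, independent blocks and full-scale approximations, with every choice of knots, basis functions and tapers. The pattern of $S$ need not be related to distance.

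We use three measures of accuracy. The first is the KL divergence
$$\mathscr D(\Xi,\widetilde\Xi)=\tfrac12\{\mathrm{Tr}(\widetilde\Xi^{-1}\Xi)-n+\log\det\widetilde\Xi-\log\det\Xi\}.$$
Its infimum over positive definite $\widetilde\Xi\in\mathscr C(r,m)$ is denoted by $\mathscr E(r,m)$.

The second is the kriging error. A nonrandom working covariance $\widetilde\Sigma\in\mathscr C(r,m)$ and a working nugget $\tilde\sigma^2>0$, with $\widetilde\Sigma+\tilde\sigma^2I\succ0$, give the predictor $\hat\pi=\widetilde\Sigma(\widetilde\Sigma+\tilde\sigma^2I)^{-1}X$. Let $\mathscr R(r,m)$ be the infimum of $n^{-1}\sum_iE\{\hat\pi_i-\pi(s_i)\}^2$ over these choices.

For the third, call $\widetilde\Xi$ *$\kappa$-equivalent* to $\Xi$ if $\kappa^{-1}\Xi\preceq\widetilde\Xi\preceq\kappa\,\Xi$. In that case, kriging any linear combination of the observations from any others under $\widetilde\Xi$ has at most $\kappa^2$ times the optimal mean squared error.

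## 3 Main Result

Assumptions (A 1)–(A 3) are in force. None of the lower bounds uses (A 3).

**Theorem 1** (Best low rank plus sparse likelihood)**.** *There are constants $c_0,m_0>0$ such that the following hold for $m_0\le m\le n$ and all $\sigma\ge0$.*

*(a) If $r\le c_0N$, then*
$$\mathscr E(r,m)\asymp N\log(1+T),\qquad T=\frac{r\,\Lambda_r^2}{N(\sigma^2+\Lambda_r)(\sigma^2+\Lambda_N)} .\tag{1}$$
*The lower bound also holds for $1\le m<m_0$. The upper bound is attained with $L$ and $S$ non-negative definite.*

*(b) If $r\ge N/c_0$, then $\mathscr E(r,m)\le Cr\,(N/r)^{2g/d-1}$.*

Without a nugget, (1) reads
$$\mathscr E(r,m)\asymp\frac nm\log\frac{n}{rm},\qquad rm\le c_0n .$$
The rank enters only through the logarithm, however smooth the field is. A bounded divergence requires $rm\ge cn$, and hence $r+m\ge c\sqrt n$. Conversely, suppose that (A 3) holds for every $q$, as it does for Matérn fields. Then part (b) gives $\mathscr E(r,m)\to0$ whenever $r,m\le n$ and $rm\ge n^{1+\varepsilon}$ for a fixed $\varepsilon>0$.

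**Theorem 2** (Best low rank plus sparse kriging)**.** *Let $\sigma>0$ and suppose that $n_*=(n/\sigma^2)^{1/\gamma}$ lies in $[1,n]$. For all $r\ge1$ and $m_0\le m\le n$,*
$$\mathscr R(r,m)\asymp\frac{\sigma^2n_*}{n}+\min\Big\{r^{1-\gamma},\ \frac{\sigma^2}{m}\Big\}.$$
*The first term is the order of the error of the true BLUP.*

The optimal rate is therefore attainable exactly when $r\gtrsim n_*$ or $m\gtrsim n/n_*$. In either case one of the two components attains it alone.

We turn to several resolutions. Define the *overlap* of an $n\times n$ matrix $A$ as $\operatorname{rank}(A)\,\mathrm{nnz}(A)/n^2$. Suppose that $A=RR'$ comes from $r$ evenly spread local basis functions, each covering about $m$ sites. Its overlap is then at most a constant times $rm/n$, the number of basis functions covering a site.

In the next two theorems $\sigma=0$ and $\kappa>1$ is fixed. For a positive definite $\widetilde\Xi$, the lower bounds hold with either of the following values of $M$:
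$$M=\frac{n}{1+\mathscr D(\Xi,\widetilde\Xi)},\qquad\text{or}\qquad M=n\ \text{ if }\widetilde\Xi\text{ is }\kappa\text{-equivalent to }\Xi.\tag{2}$$

**Theorem 3** (A fixed number of resolutions)**.** *Fix $J\ge1$. If $\widetilde\Xi=A_1+\dots+A_J$, then some $A_j$ has overlap at least $cM^{1/J}$. Conversely, there is a $\kappa$-equivalent sum of $J$ non-negative definite matrices, each with overlap at most $Cn^{1/J}$.*

A hierarchical random effects model has a covariance of the form $A_1A_2\cdots A_k$, with rectangular factors allowed. Its *cost* is $\sum_i\mathrm{nnz}(A_i)$. Independent effects give $RR'$, with $k=2$. Correlated effects give $R\Omega R'$, with $k=3$. The factored model $R\Phi\Phi'R'$ has $k=4$.

Let $G_1(p)=p^2$ and $G_2(p)=2^p$. For $k\ge3$, let $G_k(p)$ be the result of applying $G_{k-2}$ to the number $2$ a total of $p$ times. Put
$$\ell_k(x)=\min\{p\in\{1,2,\dots\}:G_k(p)\ge x\}.$$
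Then $\ell_2\asymp\log$, $\ell_3\asymp\log\log$ and $\ell_4\asymp\log^*$, the iterated logarithm.

**Theorem 4** (Cost of hierarchical models)**.** *Fix $k\ge2$. Every factorization $\widetilde\Xi=A_1\cdots A_k$ has cost at least $c\,n\,\ell_k(M)$. Conversely, there is a $\kappa$-equivalent product of cost at most $C\,n\,\ell_k(n)$ in which $A_{k+1-i}=A_i'$ and, for odd $k$, the middle factor is non-negative definite.*

Thus, for every $\kappa>1$, the least cost of a $\kappa$-equivalent model is as follows.

| Model | $RR'$ | $R\Omega R'$ | $R\Phi\Phi'R'$ |
|---|---|---|---|
| Order of the least cost | $n\log n$ | $n\log\log n$ | $n\log^*n$ |

The same lower bounds hold if one asks only for a divergence of at most $n^{1-\varepsilon}$, with constants depending on $\varepsilon$. No hierarchy of fixed depth has linear cost.

### 3.1 Extension to the case $Z\beta\neq0$

Let $Z$ have rank $p$, and let the columns of $W$ be an orthonormal basis of the orthogonal complement of its range. The restricted likelihood uses only $W'X$. Let $\mathscr E_Z(r,m)$ be the infimum of $\mathscr D(W'\Xi W,W'\widetilde\Xi W)$ over positive definite $\widetilde\Xi\in\mathscr C(r,m)$.

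**Corollary 1.** *We have $\mathscr E(r+2p,m)\le\mathscr E_Z(r,m)\le\mathscr E(r,m)$. For fixed $p$, Theorem 1 therefore holds for $\mathscr E_Z$, with constants depending on $p$.*

## 4 Algorithm

Our constructions take the covariance function as input. Fix a tensor product Daubechies basis of $L^2(\mathbb R^d)$ of class $C^q$, with multi-resolution spaces $V_0\subset V_1\subset\cdots$. Level $0$ consists of the scaling functions spanning $V_0$. Level $l\ge1$ consists of the wavelets spanning $V_l\ominus V_{l-1}$. We use the following standard properties (Daubechies (1992), Meyer (1992)).

- A function $\psi_\alpha$ of level $|\alpha|=l$ is bounded by $C2^{ld/2}$ and vanishes beyond distance $C2^{-l}$ from its knot $z_\alpha$. A cube of side $2^{-l}$ contains at most $C$ such knots. The same holds for the orthonormal scaling functions spanning $V_l$.
- If $|\alpha|\ge1$, then $\psi_\alpha$ is orthogonal to the polynomials of degree less than $q$.
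- The Sobolev norm satisfies $\|f\|_{H^{-\mu}}^2\asymp\sum_\alpha2^{-2\mu|\alpha|}\langle f,\psi_\alpha\rangle^2$.

Keep only the functions whose support meets $\mathscr S$, so that level $l$ has at most $C2^{ld}$ of them. Put $\Psi_{i\alpha}=2^{-\mu|\alpha|}\psi_\alpha(s_i)$. Let $\Gamma$ be the covariance matrix of the variables $\xi_\alpha=2^{\mu|\alpha|}\int\pi\psi_\alpha$. Subscripts such as $\le j$ select the columns of $\Psi$ by level.

By (A 2), $\pi$ is mean square continuous, so its projections on $V_j$ converge in mean square at each site. Also $\operatorname{var}\int\pi f\asymp\|f\|^2_{H^{-\mu}}$. Hence
$$\Sigma=\Psi\Gamma\Psi',\qquad cI\preceq\Gamma\preceq CI,\qquad\|\Psi_{>j}\|_F^2\le Cn2^{-2\nu j}\quad(j\ge-1).\tag{3}$$
Let $B_j$ hold the values at the sites of the scaling functions spanning $V_j$. Writing the reproducing kernel of $V_j$ in its two orthonormal bases gives
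$$B_jB_j'=\Psi_{\le j}\operatorname{diag}(2^{2\mu|\alpha|})\Psi_{\le j}'.\tag{4}$$
Finally, let $\Gamma^{j,\rho}$ be the block of $\Gamma$ on the levels above $j$, with the entries for $|z_\alpha-z_{\alpha'}|>\rho2^{-j}$ set to zero.

**Algorithm 1** (Low rank plus sparse approximation for $r\le c_0N$). The constants $\rho$ and $C_1$ are fixed in the proof of Theorem 1.

1. If $T<1/4$, return $L=\Sigma_{\le r}$ and $S=\sigma^2I$.
2. Otherwise let $j$ be the least integer with $2^{jd}\ge C_1N$.
3. Let $j_0\in\{-1,\dots,j\}$ be the largest level for which $\Psi_{\le j_0}$ has at most $r$ columns.
4. With $\tau=r^{1-\gamma}/N$, return
$$L=\Psi_{\le j_0}\Psi_{\le j_0}',\qquad S=\sigma^2I+\tau B_jB_j'+\Psi_{>j}\Gamma^{j,\rho}\Psi_{>j}' .$$

The term $\tau B_jB_j'$ moves the variance of the levels between $j_0$ and $j$ to the widest basis functions that the sparse part can afford. It produces the logarithm in (1).

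For Theorems 3 and 4 we first approximate $\Sigma$ by a sum of one local component per level (Lemma 6). We then cut the levels into consecutive groups and express each group in the basis of its finest level. For Theorem 3 the groups have equal length. For Theorem 4 their lengths grow rapidly towards the coarse levels, and the construction is repeated inside each group. The matrix $R=A_1$ then contains only $O(\ell_k(n))$ resolutions.

## 5 An example

Take $d=2$ and $\nu=1$, so that $\gamma=2$. Table 1 evaluates Theorems 1 and 2 for a budget $w$ with $m_0\le w\le c\sqrt n$. For $\sigma=1$ the true BLUP has error of order $n^{-1/2}$.

| | $r=w,\ m=m_0$ | $r=1,\ m=w$ | $r=m=w$ |
|---|---|---|---|
| Divergence, $\sigma=0$ | $n\log n$ | $(n/w)\log n$ | $(n/w)\log(n/w^2)$ |
| Divergence, $\sigma=1$ | $n/w$ | $(n/w)\log w$ | $n/w$ |
| Kriging error, $\sigma=1$ | $1/w$ | $1/w$ | $1/w$ |

Table 1: Exact orders of the best attainable errors.

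If $w\le n^{1/2-\varepsilon}$, the last entry of each row has the same order as the smaller of the first two.

## 6 Discussion

Adding a sparse component does not remove Stein's limitation at low cost. Without a nugget, a bounded divergence needs $r+m\ge c\sqrt n$. Any fixed number of resolutions still needs an overlap that is a power of $n$. A growing number of resolutions gives any fixed relative accuracy at nearly linear cost. In that setting Theorem 4 supports the type of model chosen by Nandy, Lim and Maiti: a sparse factor of $\Omega$, allowed here to be rectangular, is asymptotically cheaper than a sparse $\Omega$.

The lower bound in Theorem 1 holds for every matrix in the class. It therefore applies to every realization of an estimator with values in $\mathscr C(r,m)$, whatever rule selects the knots. Theorem 2 concerns working covariances that do not depend on the data.

The results have limits. The constants are not optimized, and Theorem 1(b) is only an upper bound. Theorems 3 and 4 assume no nugget, and their upper bounds concern $\kappa$-equivalence rather than a bounded divergence. Sparse precision matrices lie outside our classes. For elliptic Green's functions, Schäfer, Katzfuss and Owhadi (2021) reach a bounded divergence with $O(\log^dn)$ entries per column in an inverse Cholesky factor. Theorem 1 shows that no low rank plus sparse covariance comes close to such a count for the fields considered here.

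# Appendices

## A Assumptions

The field $\pi$ is defined on $\mathbb R^d$ and has covariance function $K$. Let $K_\nu$ be the Matérn covariance with spectral density $(1+|\omega|^2)^{-\mu}$, and let $C_0\ge1$ be fixed.

**(A 1)** The sites are distinct, and for every $h>0$,
$$\#\{(i,i'):|s_i-s_{i'}|\le h\}\le C_0\,n(1+nh^d).$$

**(A 2)** The kernels $C_0K_\nu-K$ and $K-C_0^{-1}K_\nu$ are non-negative definite.

**(A 3)** For some integer $q>2\nu+2d$, the function $K(\cdot,y)$ is $q$ times continuously differentiable away from $y$. For $|a|=q$ and $x\ne y$,
$$|\partial_x^aK(x,y)|\le C_0|x-y|^{2\nu-q}.$$

**Remark 1.** Assumption (A 1) permits holes in the design and holds for sites separated by $cn^{-1/d}$. It also holds, with probability tending to one, for independent sites with a bounded density. Indeed, the number of pairs with $i\neq i'$ has mean $O(n^2h^d)$ and variance $O(n^2h^d+n^3h^{2d})$. It suffices to apply Chebyshev's inequality at the dyadic values $h\ge n^{-1/d}$.

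**Remark 2.** Assumption (A 2) says that the reproducing kernel Hilbert space of $K$ is $H^\mu$, with an equivalent norm. It implies $\Sigma\succ0$. Both (A 2) and (A 3) hold for finite sums of kernels $a(x)a(y)K_\nu(F(x)-F(y))$. Here $a$ is smooth and bounded above and away from zero, $F$ is a smooth bi-Lipschitz deformation, and their derivatives are bounded. The bound in (A 3) is the usual kernel estimate for pseudodifferential covariance operators; compare Harbrecht et al. (2021, Proposition 2.4).

## B Proofs of theorems and lemmas

**Lemma 1** (Spectrum of $\Sigma$)**.** *Let $t\ge1$ be an integer.*

*(a) We have $\lambda_t(\Sigma)\le C\Lambda_t$, $\ \mathrm{Tr}\,\Sigma_{>t}\le Ct\Lambda_t$ and $\|\Sigma_{>t}\|_F^2\le Ct\Lambda_t^2$.*

*(b) If $t\le cn$ and $U$ contains at least $n/2$ sites, there is a $t$-dimensional space of vectors $v$ supported on $U$ on which $v'\Sigma v\ge c\Lambda_t|v|^2$.*

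*Proof.* (a) Take the largest $j\ge-1$ for which $\Psi_{\le j}$ has at most $t$ columns. Then $2^{jd}\ge ct$. Since $\Sigma\preceq C\Psi\Psi'$, (3) gives $\mathrm{Tr}\,\Sigma_{>t}\le C\|\Psi_{>j}\|_F^2\le Ct\Lambda_t$, and likewise $\mathrm{Tr}\,\Sigma\le Cn$. The other bounds follow from $\lambda_t(\Sigma)\le(2/t)\mathrm{Tr}\,\Sigma_{>\lfloor t/2\rfloor}$.

(b) Divide $\mathscr S$ into $b^d\le n$ equal cubes, and let $n_Q$ count the sites of $U$ in the cube $Q$. By (A 1), $\sum_Qn_Q^2\le Cn^2/b^d$. The cubes with $n_Q\ge n/(4b^d)$ hold at least $n/4$ sites. By the Cauchy–Schwarz inequality there are at least $cb^d$ of them. Sort them into $2^d$ classes by the parity of their coordinates. For a suitable $b$ with $b^d\asymp t$, one class contains $t$ of these cubes, say $Q_1,\dots,Q_t$.

Let $v_a$ be the indicator vector of $U\cap Q_a$, normalized to length one. By translating and scaling one smooth bump, choose functions $f_a$ with disjoint supports and $f_a=1$ on $Q_a$. For $u\in\mathbb R^t$ put $v=\sum u_av_a$ and $f=\sum u_af_a$. Then $\|f\|^2_{H^e}\le Cb^{2e-d}|u|^2$ for $e=0$ and $e=\lceil\mu\rceil$, and by interpolation for $e=\mu$. The Cauchy–Schwarz inequality in the Fourier domain and (A 2) give
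$$\frac n{4b^d}|u|^4\le\Big(\sum_iv(i)f(s_i)\Big)^2\le C\|f\|_{H^\mu}^2\,v'\Sigma v .$$
As $|v|=|u|$, we obtain $v'\Sigma v\ge cnb^{-2\mu}|v|^2\ge c\Lambda_t|v|^2$. □

**Lemma 2** (Sparse matrices of nearly low rank)**.** *Let $S$ be a symmetric $n\times n$ matrix with $\mathrm{nnz}(S)\le mn$. Suppose that $S=B+E$ with $\operatorname{rank}B\le n/(64m)$. Then there is a set $U$ with $|U|\ge n/2$ whose principal submatrix satisfies*
$$\|S_{UU}\|\le8\sqrt{m/n}\,\|E\|_F .$$

*Proof.* At least $3n/4$ rows of $S$ have at most $4m$ nonzero entries. Restrict $S$, $B$ and $E$ to these rows and the corresponding columns. Let $a_i$ and $e_i$ be the rows of the restricted $S$ and $E$. Let $\widehat S$ have rows $\hat a_i=a_i/|a_i|$, with zero rows left unchanged. Each column has at most $4m$ nonzero entries, so
$$|\widehat S'x|^2=\sum_j\Big(\sum_i\widehat S_{ij}x_i\Big)^2\le4m\sum_{i,j}\widehat S_{ij}^2x_i^2\le4m|x|^2 .$$
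Let $P$ be the orthogonal projection on the row space of $B$. Then
$$\sum_i|P\hat a_i|^2=\|\widehat SP\|_F^2\le4m\operatorname{rank}B\le n/16 .$$
Thus $|P\hat a_i|^2\le1/2$ for all but $n/8$ rows. For those rows,
$$|a_i|^2\le2|(I-P)a_i|^2=2|(I-P)e_i|^2\le2|e_i|^2 .$$
Also $|e_i|^2\le8\|E\|_F^2/n$ for all but $n/8$ rows. Let $U$ consist of the rows with both properties. Then $|U|\ge n/2$, and every row of $S_{UU}$ has absolute sum at most $\sqrt{4m}\cdot4\|E\|_F/\sqrt n$. This bounds the norm of the symmetric matrix $S_{UU}$. □

**Lemma 3** (Directions missed by both components)**.** *There are $c_1,c_2\in(0,1)$ with the following property. Let $m\ge1$, $r\le c_1N$ and $A\in\mathscr C(r,2m)$. Suppose that $A=B+E$ with $\operatorname{rank}B\le c_1N$. Then there is an $n\times r$ matrix $V$ with orthonormal columns such that*
$$\Sigma_{\le r}V=0,\qquad V'\Sigma V\succeq c_2\Lambda_rI,\qquad\|V'AV\|\le12\|E\|_F/\sqrt N .$$

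*Proof.* Write $A=L+S$. Then $S=(B-L)+E$, and $\operatorname{rank}(B-L)\le N/128$ if $c_1$ is small. Apply Lemma 2 with $2m$ in place of $m$. Then apply Lemma 1(b) to the resulting set $U$ with $t=3r$. The space obtained has an $r$-dimensional subspace annihilated by both $L$ and $\Sigma_{\le r}$. Let $V$ be an orthonormal basis of that subspace. Its columns are supported on $U$, so $\|V'AV\|=\|V'SV\|\le\|S_{UU}\|$. □

Call a matrix indexed by the wavelets *$b$-banded* if its $(\alpha,\alpha')$ entry vanishes unless
$$\big||\alpha|-|\alpha'|\big|\le b\quad\text{and}\quad2^{\min(|\alpha|,|\alpha'|)}|z_\alpha-z_{\alpha'}|\le b .$$

**Lemma 4** (Decay of $\Gamma$)**.**

*(a) For $j\ge0$ and $\rho\ge1$, the entries deleted in forming $\Gamma^{j,\rho}$ make up a matrix of norm at most $C\rho^{d-g}$ and squared Frobenius norm at most $C2^{jd}\rho^{d-2g}$.*

*(b) For every $\kappa>1$ there are an integer constant $b$ and a $b$-banded matrix $\Phi$ with $\kappa^{-1}\Gamma\preceq\Phi\Phi'\preceq\kappa\Gamma$.*

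*Proof.* We first show that for $l=|\alpha|\ge l'=|\alpha'|$,
$$|\Gamma_{\alpha\alpha'}|\le C2^{-(\nu+d)(l-l')}\big(1+2^{l'}|z_\alpha-z_{\alpha'}|\big)^{-g}.\tag{5}$$
For $l=0$ this follows from (3). Let $l\ge1$ and $F(y)=\operatorname{cov}(\xi_\alpha,\pi(y))$. Let $\delta=C2^{-l}$ bound the radius of the support of $\psi_\alpha$. If $|y-z_\alpha|\ge2\delta$, then Taylor's formula, the vanishing moments and (A 3) give
$$|F(y)|\le C2^{-\nu l}(1+2^l|y-z_\alpha|)^{-g-d}.\tag{6}$$
For any other $y$, choose $h$ with $|h|=4\delta$. Then (6) holds at $y+h,\dots,y+qh$. By (A 2), the $q$-th difference of $\pi$ with step $h$ has variance at most
$$C\int\min(1,|h||\omega|)^{2q}|\omega|^{-2\mu}d\omega\le C|h|^{2\nu}.$$
The same difference of $F$ is therefore at most $C2^{-\nu l}$ in absolute value, which proves (6) at $y$ too. Inserting (6) in $\Gamma_{\alpha\alpha'}=2^{\mu l'}\int F\psi_{\alpha'}$ gives (5).

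Now keep only those entries of the block $(l,l')$ for which $2^{l'}|z_\alpha-z_{\alpha'}|\ge x$. By (5), the absolute row sums are at most $C2^{-(\nu+d)(l-l')}(1+x)^{d-g}$. The column sums obey the same bound multiplied by $2^{d(l-l')}$. The Schur test and direct summation bound the norm and the squared Frobenius norm, respectively, by
$$C2^{-\mu(l-l')}(1+x)^{d-g}\qquad\text{and}\qquad C2^{l'd}2^{-2\mu(l-l')}(1+x)^{d-2g}.$$
Take $x=\rho2^{l'-j}$ and sum over $l\ge l'>j$. Since $g>d$, this proves (a).

Summing the first bound over block diagonals shows that $\Gamma$ is within $C(2^{-\mu b}+b^{d-g})$, in norm, of a symmetric $b$-banded matrix. Sums and products of banded matrices are banded. The square root is a uniform limit of polynomials on the interval $[c,C]$ in (3). Hence $\Gamma^{1/2}$ is a norm limit of banded matrices. Since $\Gamma\succeq cI$, this proves (b). □

We need some elementary facts about the functions $G_k$. By induction each is increasing, and for integers $u\ge2$,
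$$G_k(u)\ge2u,\qquad G_k(G_k(u))\ge u^2.\tag{7}$$
It follows that $G_k(3p)\ge G_k(p)^2$ for $k\ge2$ and $p\ge1$. Hence
$$\ell_k(x^2)\le3\ell_k(x)\qquad(k\ge2).\tag{8}$$

**Lemma 5** (Splitting a product)**.** *For each $k\ge1$ there is a positive integer $b_k$ with the following property. Let $A=A_1\cdots A_k$ have cost at most $w$, and let $p\ge1$ be an integer. After deleting at most $b_kw/p$ rows and columns in total, $A$ can be written as $L+S$ with*
$$\operatorname{rank}L\le\frac{b_kw}{px},\qquad\mathrm{nnz}(S)\le\frac{b_kwx}p,$$
*for some $x$ with $1\le x\le G_k(b_kp)$.*

*Proof.* For $k=1$ take $L=0$ and $x=p$.

For $k=2$, write $A$ as the sum of the rank one products of the columns of $A_1$ with the rows of $A_2$. Let $d_v$ be the total number of nonzero entries in the $v$-th column and the $v$-th row. Summing geometric series gives
$$\sum_{x=2,4,\dots,2^p}\Big(x\,\#\{v:d_v>x\}+\frac1x\sum_{d_v\le x}d_v^2\Big)\le4\sum_vd_v\le4w .$$
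Choose an $x$ whose summand is at most $4w/p$. Put the terms with $d_v>x$ in $L$ and the others in $S$.

Let $k\ge3$, $G=G_{k-2}$ and $b=b_{k-2}$. Call the columns of $A_1$ and the rows of $A_k$ *lines*. The weight of a line is its number of nonzero entries. Put $y_0=1$ and $y_{t+1}=pG(bpy_t^2)$. For some $t<p$, the lines with weight in $(y_t,y_{t+1}]$ have total weight at most $w/p$. Remove them by deleting the rows and columns of $A$ in which they are nonzero. At most $w/y_{t+1}$ lines have larger weight, and setting them to zero changes $A$ by a matrix of at most that rank. All remaining lines have weight at most $y_t$.

Apply the induction hypothesis to $A_2\cdots A_{k-1}$, with $py_t^2$ in place of $p$. It gives a decomposition $L_0+S_0$ and a number $x\le y_{t+1}/p$. Each row or column that it deletes corresponds to a line. We remove that line by deleting at most $y_t$ rows or columns of $A$. In all, at most $(b+1)w/p$ rows and columns have been deleted.

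Multiplication by the remaining outer factors increases $\mathrm{nnz}(S_0)$ by a factor of at most $y_t^2$. The result has at most $bwx/p$ nonzero entries. The rest of $A$ has rank at most $bw/(px)+w/y_{t+1}\le(b+1)w/(px)$.

It remains to bound $x\le y_p$. The numbers $u_t=2py_t$ satisfy $u_{t+1}\le G(bu_t^2)^2$. By (7), $u_{t+1}$ is at most a fixed iterate of $G$ evaluated at $u_t$. Also $u_0\le G_k(p)$. Hence $y_p\le G_k(b_kp)$ for a large enough $b_k\ge b+1$. □

**Lemma 6** (One local component per level)**.** *Fix $\kappa>1$. Let $j_n$ be the least integer with $2^{j_nd}\ge n$. Put $R_0=I$ and $R_u=B_{j_n+1-u}$ for $1\le u\le j_n+1$. There are matrices $Q_0,\dots,Q_{j_n+1}$ such that $\sum_vQ_vQ_v'$ is $\kappa$-equivalent to $\Sigma$. Moreover, for $u\le v$ we have $R_v=R_uP_{uv}$ and $Q_v=R_uQ_{uv}$, where*
$$\mathrm{nnz}(P_{uv})+\mathrm{nnz}(Q_{uv})\le Cn2^{-ud},\qquad\mathrm{nnz}(Q_{uv}Q_{uv}')\le Cn2^{(v-2u)d}.$$

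*Proof.* Take $\Phi$ and $b$ from Lemma 4(b). By (3), $\Psi\Phi\Phi'\Psi'$ is $\kappa$-equivalent to $\Sigma$. Column $\alpha$ of $\Psi\Phi$ holds the values of a function in $V_{|\alpha|+b}$ supported within $C2^{-|\alpha|}$ of $z_\alpha$. For $v\ge1$ let $Q_v$ consist of the columns with $|\alpha|+b=j_n+1-v$, and let $Q_v=0$ if there are none.

Group the remaining columns by the dyadic cube of side $2^{-j_n}$ that contains their knot. The sum of the outer products in a group is non-negative definite. It is supported on the set $U$ of sites within $C2^{-j_n}$ of the cube, so its square root has at most $|U|^2$ nonzero entries. Each site belongs to a bounded number of these sets, and (A 1) gives $\sum|U|^2\le Cn$. Let $Q_0$ consist of these square roots placed side by side. This settles the case $u=v=0$.

For $u=0<v$ take $P_{0v}=R_v$ and $Q_{0v}=Q_v$. Both have a bounded number of nonzero entries per row. The matrix $Q_vQ_v'$ vanishes for sites more than $C2^{v-j_n}$ apart, so (A 1) gives the last bound.

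For $1\le u\le v$, expand the functions behind $R_v$ and $Q_v$ in the scaling basis of $V_{j_n+1-u}$. This gives matrices with at most $Cn2^{-ud}$ rows. A coefficient vanishes unless the two supports meet, so each row has a bounded number of nonzero entries. Each column has at most $C2^{(v-u)d}$ nonzero entries, which gives the last bound. □

The next lemma uses the lower bound of Theorem 1, whose proof needs only Lemmas 1–3.

**Lemma 7** (Rigidity at every scale)**.** *Let $\sigma=0$, and let $\widetilde\Xi$ and $M$ be as in (2). There is a constant $c_3\in(0,1/2)$ such that, for $1\le x\le c_3M$, no principal submatrix of $\widetilde\Xi$ of order at least $n/2$ equals $L+S$ with $\operatorname{rank}L\le c_3n/x$ and $\mathrm{nnz}(S)\le nx$.*

*Proof.* Suppose that such a submatrix exists, and restrict the problem to its $n'\ge n/2$ sites. Then (A 1) holds with $4C_0$, the divergence does not increase, and $\kappa$-equivalence is preserved. After symmetrizing $L$ and $S$, the submatrix lies in $\mathscr C(r,m)$ with $m=4x$ and $r=\lceil2c_3n/x\rceil$. Here $N=n'/m\ge n/(8x)$. Since $x\le c_3n$, we have $r\le3c_3n/x\le24c_3N$.

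For the first value of $M$, Theorem 1 gives $\mathscr D\ge cN\ge c(1+\mathscr D)/(8c_3)$. This is impossible if $c_3$ is small.

For the second value, the eigenvalues of the submatrix are at most $\kappa$ times those of the true covariance matrix. By Lemma 1(a), it is within $C\kappa\sqrt N\Lambda_N$, in Frobenius norm, of a matrix of rank $\lfloor c_1N\rfloor$. Lemma 3 and $\kappa$-equivalence then give $c_2\Lambda_r/\kappa\le C\kappa\Lambda_N$. Since $\Lambda_r/\Lambda_N=(N/r)^\gamma$, this too is impossible if $c_3$ is small. □

PROOF OF THEOREM 1. *Lower bound.* Let $\widetilde\Xi\in\mathscr C(r,m)$ be positive definite. Let $\theta_i$ be the eigenvalues of $\Xi^{-1/2}\widetilde\Xi\,\Xi^{-1/2}$. The divergence is $D=\frac12\sum_i\phi(\theta_i)$, where $\phi(\theta)=\theta^{-1}-1+\log\theta$. We use the elementary inequalities
$$\phi(\theta)\ge\frac{(\theta-1)^2}{2\max(1,\theta)^2},\qquad\phi(\theta)\ge\frac{(1-\theta)^2}{2\theta}\ \ (\theta\le1),\qquad\phi(\theta)\ge\frac{\log\theta}4\ \ (\theta\ge2),\tag{9}$$
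and $\log(1+T)\le T/\sqrt{1+T}$.

We may assume that $D\le(c_1/64)N\log(1+T)$, since otherwise there is nothing to prove. Put $\Theta=2(1+T)^{1/4}$ and write
$$\Xi^{-1/2}\widetilde\Xi\,\Xi^{-1/2}-I=E_++E_- ,$$
where $E_+$ is the spectral part with $\theta_i>\Theta$. By (9),
$$\operatorname{rank}E_+\le\frac{8D}{\log\Theta}\le\frac{c_1N}2,\qquad\|E_-\|_F^2\le4\Theta^2D\le NT .$$

Let $t=\lfloor c_1N/4\rfloor$. Since $N\ge1/c_0$, we have $t\asymp N$ if $c_0$ is small. Let $\Pi$ project on the orthogonal complement of the leading $t$ eigenvectors of $\Sigma$. Put
$$A=\widetilde\Xi-\sigma^2I=\Sigma+\Xi^{1/2}(E_++E_-)\Xi^{1/2},\qquad E=\Pi\big(\Sigma+\Xi^{1/2}E_-\Xi^{1/2}\big)\Pi .$$
Then $A\in\mathscr C(r,2m)$ and $\operatorname{rank}(A-E)\le2t+\operatorname{rank}E_+\le c_1N$. By Lemma 1(a),
$$\|E\|_F\le C\sqrt N\,\{\Lambda_N+\sqrt T(\sigma^2+\Lambda_N)\}.$$
Lemma 3 now gives a matrix $V$ with $r$ orthonormal columns such that
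$$V'\Xi V\succeq(\sigma^2+c_2\Lambda_r)I,\qquad V'\widetilde\Xi V\preceq(\sigma^2+\eta)I,\qquad\eta=C\{\Lambda_N+\sqrt T(\sigma^2+\Lambda_N)\}.$$

Both terms in the braces are at most $\Lambda_r\sqrt{r/N}$. So $\eta\le c_2\Lambda_r/2$ if $c_0$ is small. By the Courant–Fischer theorem, at least $r$ of the $\theta_i$ are at most $(\sigma^2+\eta)/(\sigma^2+c_2\Lambda_r)<1$. Also $\sigma^2+\eta\le C\sqrt{1+T}\,(\sigma^2+\Lambda_N)$. The second inequality in (9) yields
$$D\ge\frac{r\,(c_2\Lambda_r-\eta)^2}{4(\sigma^2+\eta)(\sigma^2+c_2\Lambda_r)}\ge\frac{cNT}{\sqrt{1+T}}\ge cN\log(1+T).$$

*Upper bound in (a).* Let $\widetilde\Xi=L+S$ be the output of Algorithm 1, and take $c_0<1/4$.

Suppose first that $T<1/4$. Then $\sigma^2>\Lambda_N$, because otherwise $T\ge\frac14(N/r)^{\gamma-1}$. With $x_t=\lambda_t(\Sigma)/\sigma^2$, Lemma 1(a) gives
$$2\mathscr D(\Xi,\widetilde\Xi)=\sum_{t>r}\{x_t-\log(1+x_t)\}\le C\min\Big(\frac{r\Lambda_r}{\sigma^2},\frac{r\Lambda_r^2}{\sigma^4}\Big)\le CNT\le CN\log(1+T).$$

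Suppose now that $T\ge1/4$. Then $\Lambda_r>\sigma^2$, because otherwise $T\le r/N$. Hence
$$r\Lambda_r/(\sigma^2+\Lambda_N)\le2NT.\tag{10}$$
By (3) and Lemma 4(a), we can fix $\rho$ so that the spectrum of $\Gamma^{j,\rho}$ lies in $[c,C]$ for every $j$. Then $L$ and $S$ are non-negative definite. The matrix $S$ vanishes for sites more than $C2^{-j}$ apart. By (A 1), $\mathrm{nnz}(S)\le C_0n(1+Cn2^{-jd})\le mn$ if $m_0=2C_0$ and $C_1$ is large.

For $|\alpha|\le j$ put $\omega_\alpha=\mathbf 1\{|\alpha|\le j_0\}+\tau2^{2\mu|\alpha|}$. By (4),
$$\widetilde\Xi=\sigma^2I+\Psi\{\operatorname{diag}(\omega_\alpha)\oplus\Gamma^{j,\rho}\}\Psi'.$$
Define
$$\Gamma_1=I\oplus\Gamma^{j,\rho},\qquad\Gamma_0=\operatorname{diag}(\min(1,\omega_\alpha))\oplus\Gamma^{j,\rho},\qquad\Xi_0=\sigma^2I+\Psi\Gamma_0\Psi'\succ0 .$$
In the next two bounds the infinite matrices are truncated at an arbitrary high level, and the constants do not depend on that level.

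There are at most $CN$ rows and columns of level at most $j$, and in $\Gamma-\Gamma_1$ each has bounded length. With Lemma 4(a), this gives $\|\Gamma-\Gamma_1\|_F^2\le CN$. Both matrices have spectrum in $[c,C]$, so $\mathscr D(\Gamma,\Gamma_1)\le CN$. Next, the choice of $j_0$ gives
$$2\mathscr D(\Gamma,\Gamma_0)-2\mathscr D(\Gamma,\Gamma_1)\le\sum_{j_0<|\alpha|\le j}\frac{\Gamma_{\alpha\alpha}}{\omega_\alpha}\le\frac C\tau\sum_{j_0<l\le j}2^{-2\nu l}\le\frac{Cr^{1-\gamma}}{\tau}=CN .$$
The map $\xi\mapsto\Psi\xi+\epsilon$ cannot increase the divergence. Letting the truncation level tend to infinity, we obtain $\mathscr D(\Xi,\Xi_0)\le CN$.

The difference $\Delta=\widetilde\Xi-\Xi_0=\Psi_{\le j}\operatorname{diag}((\omega_\alpha-1)_+)\Psi_{\le j}'$ is non-negative definite and has rank at most $CN$. Since $(\omega_\alpha-1)_+\le\tau2^{2\mu|\alpha|}\min(1,\omega_\alpha)$,
$$\Delta\preceq\tau2^{2\mu j}\,\Xi_0\preceq\frac{Cr\Lambda_r}{N\Lambda_N}\,\Xi_0,\qquad\mathrm{Tr}\,\Delta\le\tau\,\mathrm{Tr}(B_jB_j')\le Cr\Lambda_r .$$
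Together with $\Xi_0\succeq\sigma^2I$ and (10), these bounds give
$$\mathrm{Tr}(\Xi_0^{-1}\Delta)\le\frac{Cr\Lambda_r}{\max(\Lambda_N,\sigma^2)}\le CNT .$$
Finally, $\widetilde\Xi\succeq\Xi_0$ and the logarithm is concave, so
$$2\mathscr D(\Xi,\widetilde\Xi)\le2\mathscr D(\Xi,\Xi_0)+\log\det(I+\Xi_0^{-1}\Delta)\le CN+CN\log(1+CT)\le CN\log(1+T).$$

*Part (b).* If $c_0$ is small, we can choose $j\ge0$ with $2^{jd}\asymp r$ such that $\Psi_{\le j}$ has at most $r/2$ columns. Take $\rho^d=cr/N$, with $c$ so small that
$$S=\sigma^2I+\Psi_{>j}\Gamma^{j,\rho}\Psi_{>j}'$$
has at most $mn$ nonzero entries by (A 1). Decreasing $c_0$ makes $\rho$ as large as we wish.

Let $\widetilde\Gamma$ be $\Gamma$ with its block above level $j$ replaced by $\Gamma^{j,\rho}$. Then $\widetilde\Xi=\sigma^2I+\Psi\widetilde\Gamma\Psi'$ differs from $S$ by a matrix of rank at most $r$. By Lemma 4(a), the spectrum of $\widetilde\Gamma$ lies in $[c,C]$. As above,
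$$\mathscr D(\Xi,\widetilde\Xi)\le C\|\Gamma-\widetilde\Gamma\|_F^2\le Cr\rho^{d-2g}\le Cr(N/r)^{2g/d-1}.\qquad\square$$

PROOF OF THEOREM 2. The BLUP has total error $\sum_t\sigma^2\lambda_t(\Sigma)/\{\sigma^2+\lambda_t(\Sigma)\}$. Since $\Lambda_{n_*}=\sigma^2$, the two parts of Lemma 1 show that this has order $\sigma^2n_*$. No predictor does better.

For the lower bound it remains to show that the total error is at least $c\min(r\Lambda_r,\sigma^2N)$. If $r>c_1N$, this minimum is at most $C\sigma^2n_*$, as one sees by treating $r\ge n_*$ and $r<n_*$ separately. So let $r\le c_1N$.

Put $A=\widetilde\Sigma/\tilde\sigma^2$, $Y=(I+A)^{-1}$ and $H=I-Y$. The predictor is $HX$, and its total error is
$$\sigma^2\|H\|_F^2+\mathrm{Tr}(Y\Sigma Y).$$
We may assume that $\|H\|_F^2\le c_1N/4$. At most $c_1N$ eigenvalues $h$ of $H$ then have $|h|>1/2$. For each of the others, the corresponding eigenvalue $h/(1-h)$ of $A$ is at most $2|h|$ in absolute value. Thus $A=B+E$ with $\operatorname{rank}B\le c_1N$ and $\|E\|_F^2\le N$.

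The matrix $V$ of Lemma 3 has $\|V'AV\|\le12$. Consequently
$$Y\succeq V\{V'(I+A)V\}^{-1}V'\succeq VV'/13 .$$
Since $\Sigma_{\le r}V=0$, it follows that $\mathrm{Tr}(Y\Sigma_{>r})\ge c_2r\Lambda_r/13$. The Cauchy–Schwarz inequality and Lemma 1(a) now give
$$\mathrm{Tr}(Y\Sigma Y)\ge\mathrm{Tr}(Y\Sigma_{>r}Y)\ge\frac{\{\mathrm{Tr}(Y\Sigma_{>r})\}^2}{\mathrm{Tr}\,\Sigma_{>r}}\ge c\,r\Lambda_r .$$

For the upper bound, first take $\widetilde\Sigma=\Sigma_{\le r}$ and $\tilde\sigma=\sigma$. The total error exceeds that of the BLUP by at most $\mathrm{Tr}\,\Sigma_{>r}\le Cr\Lambda_r$.

Alternatively, take $j$ with $2^{jd}\asymp\max(N,n_*)$ and $2^{jd}$ at least a large multiple of $N$. Let $P$ project on the span of the restrictions of the columns of $B_j$ to the individual dyadic cubes of side $2^{-j}$. Then $P$ is block diagonal, and $\mathrm{nnz}(P)\le mn$ by (A 1). Its rank is at most $C2^{jd}$, and $(I-P)\Psi_{\le j}=0$. Take $A=\omega P$ and let $\omega\to\infty$. By (3), the total error tends to
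$$\sigma^2\operatorname{rank}P+\mathrm{Tr}\{(I-P)\Sigma\}\le C\sigma^22^{jd}+Cn2^{-2\nu j}\le C\sigma^2(N+n_*).$$
The better of the two choices gives the result. □

PROOF OF THEOREM 3. Let $w$ be the largest overlap. Some $A_j$ has rank at least $n/J$, and hence at least $n/J$ nonzero entries. So $w\ge J^{-2}$, and we may assume that $c_3M\ge1$. We may also assume that no term is zero, since fewer terms give a stronger bound.

Order the terms so that $m_j=\mathrm{nnz}(A_j)/n$ increases. Put $x_0=1$ and $x_j=\max(1,Jm_j)$. The first $j$ terms together have at most $nx_j$ nonzero entries. For $j<J$, the sum of the others has rank at most $Jwn/m_{j+1}$.

If $x_j\le c_3M$, Lemma 7 forces $j<J$ and $Jw/m_{j+1}>c_3/x_j$. In that case $x_{j+1}\le x_j\max(1,J^2w/c_3)$. The sequence must therefore exceed $c_3M$ within $J$ steps, so $\max(1,J^2w/c_3)^J>c_3M$. This gives $w\ge cM^{1/J}$.

For the converse, cut the indices of Lemma 6 into $J$ intervals $[u,v)$ of length at most $\lceil(j_n+2)/J\rceil$. The matrix $\sum_{u\le t<v}Q_tQ_t'$ has range inside that of $R_u$, so its rank is at most $Cn2^{-ud}$. It has at most $Cn2^{vd}$ nonzero entries. Its overlap is at most $C2^{(v-u)d}\le Cn^{1/J}$. □

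PROOF OF THEOREM 4. *Lower bound.* Let $w$ be the cost, and let $p\ge1$ satisfy $G_k(b_kp)\le c_3M$. Suppose that $w\le c_3np/b_k$. Then Lemma 5 produces a principal submatrix of order at least $n/2$ with a decomposition forbidden by Lemma 7. Hence $w>c_3np/b_k$.

Take $p=\lfloor(\ell_k(c_3M)-1)/b_k\rfloor$ if this is positive. Otherwise use $w\ge n$, which holds because $\widetilde\Xi$ is nonsingular. In both cases $w\ge cn\ell_k(c_3M)$, and (8) gives $w\ge cn\ell_k(M)$.

*Upper bound.* Use the matrices of Lemma 6. For $0\le u<v\le j_n+2$, let $w_k(u,v)$ be the least cost of a product $A_1\cdots A_k$, of the symmetric form stated in the theorem, such that
$$\sum_{u\le t<v}Q_tQ_t'=R_u\,A_1\cdots A_k\,R_u' .$$
For $k=1$ take $A_1=\sum_tQ_{ut}Q_{ut}'$. For $k=2$ place the matrices $Q_{ut}$ side by side in $A_1$. This gives
$$w_1(u,v)\le Cn2^{(v-2u)d},\qquad w_2(u,v)\le Cn2^{-u}v.\tag{11}$$
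For $k\ge3$, cut $[u,v)$ into consecutive pieces $[u',v')$. Place the matrices $P_{uu'}$ side by side in $A_1$ and put $A_k=A_1'$. Make the inner factors block diagonal, with one block per piece. Then
$$w_k(u,v)\le\sum_{\text{pieces}}\{Cn2^{-u}+w_{k-2}(u',v')\}.\tag{12}$$

We claim that for each $k\ge2$ there is $a_k\in(0,1]$ with
$$w_k(u,v)\le Cn2^{-a_ku}\ell_k(2^v).\tag{13}$$
For $k=2$ this is (11).

For $k=3$, cut at the points $\lceil(3/2)^i\rceil$, $i\ge0$. There are at most $C\ell_3(2^v)$ pieces. Each has $v'\le3u'/2+1$, so $w_1(u',v')\le Cn2^{-u'/2}$. Now (12) gives (13) with $a_3=1/2$.

For $k\ge4$, put $a=a_{k-2}$ and cut at the points $u_i=\lceil(2/a)\log_2G_k(i)\rceil$, $i\ge0$. Since $G_k(i)\le2^{u_i}$, there are at most $1+\ell_k(2^v)$ pieces. By (8) and the identity $G_k(i+1)=G_{k-2}(G_k(i))$,
$$\ell_{k-2}(2^{u_{i+1}})\le C\ell_{k-2}(G_k(i+1))\le CG_k(i)\le C2^{au_i/2}.$$
Also $u_0$ is a constant. Thus every piece has $\ell_{k-2}(2^{v'})\le C2^{au'/2}$, and the induction hypothesis gives $w_{k-2}(u',v')\le Cn2^{-au'/2}$. Now (12) gives (13) with $a_k=a/2$.

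Finally take $u=0$ and $v=j_n+2$. Since $R_0=I$ and $2^v\le8n$, (8) and (13) give a $\kappa$-equivalent product of cost at most $Cn\ell_k(n)$. □

PROOF OF COROLLARY 1. Passing to $W'X$ cannot increase the divergence, which gives the upper bound. For the lower bound, complete $W$ to an orthogonal matrix $(W,W_0)$. Given $\widetilde\Xi$, consider the Gaussian law under which $W'X$ has covariance $W'\widetilde\Xi W$ and $W_0'X$ has its true conditional law given $W'X$. Its covariance $\Xi_1$ satisfies $W'(\Xi_1-\widetilde\Xi)W=0$, so $\Xi_1\in\mathscr C(r+2p,m)$. The chain rule for the KL divergence gives $\mathscr D(\Xi,\Xi_1)=\mathscr D(W'\Xi W,W'\widetilde\Xi W)$. □
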